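# SQUARE-ROOT LOWER BOUNDS ON THE NULLITY IN ISOTROPIC TOTAL VARIATION MINIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Xue and Blu bounded the degrees of freedom (DOF) of isotropic total variation (TV) regularization by the nullity of the cosupport matrix, assuming that the design is injective on its null space. We prove lower bounds that limit both the assumption and the bound, for periodic forward differences on $N$ pixels and Gaussian noise of level $\sigma$.

Take $M=\lfloor N^\beta\rfloor$ Gaussian measurements of a fixed image with at most $N^{\beta'}$ nonzero gradients, where $0<\beta'<\beta<1$. For any deterministic regularization parameter $\lambda$ below a threshold of order $\sigma(\log N)^{3/4}$, every minimizer has at least $(MN)^{1/2-o(1)}$ constant regions with probability tending to one. The injectivity assumption therefore fails, although it holds for some minimizer of anisotropic TV.

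For denoising, let $L=\exp[(\lambda/a\sigma)^{4/3}]\to\infty$ with $N\ge L^{2+2\varepsilon}$, where $a$ is a universal constant and $\varepsilon>0$ is fixed. Every image has expected DOF at least $N/L^{2+o(1)}$. Images with at most $N/L^{2+\varepsilon}$ nonzero gradients attain this bound, yet with high probability their nullity is at least $N/L^{1+o(1)}$.

***Index Terms***— Degrees of freedom, isotropic total variation, cosupport, compressed sensing, lower bounds.

## 1. INTRODUCTION

An image $x_0$ with $N=n^2$ pixels is observed through

$$y=Ax_0+b,\qquad b\sim\mathcal N(0,\sigma^2I_M),\quad\sigma>0,\tag{1}$$

and is estimated by

$$x^\star\in\arg\min_x\ \tfrac12\|y-Ax\|^2+\lambda\,\mathrm{TV}(x).\tag{2}$$

Here $\mathrm{TV}(x)=\sum_p|(Dx)_p|$ is the sum of the Euclidean lengths of the discrete gradients. The DOF, written $\widehat{\mathrm{df}}$, is the divergence of $y\mapsto Ax^\star$. It is the correction term in Stein's unbiased risk estimate [2].

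Let $D_{\mathcal J}$ consist of the rows of $D$ at the pixels where $Dx^\star$ vanishes. Xue and Blu [1] obtained closed forms for $x^\star$ and $\widehat{\mathrm{df}}$ under the assumption

$$\ker A\cap\ker D_{\mathcal J}=\{0\},\tag{3}$$

which they regard as very mild. They deduced that

$$\widehat{\mathrm{df}}\le\mathrm{nullity}(D_{\mathcal J}).\tag{4}$$

A divergence formula for a wider class of penalties was given by Vaiter et al. [3].

Neighbouring models suggest that (3) is harmless and that (4) is nearly tight. For anisotropic TV, if $A$ does not annihilate constants, some minimizer satisfies the analogue of (3). It has at most $M$ constant regions, and their number equals the DOF almost everywhere [4, 5]. For isotropic TV in the continuum, representer theorems give a minimizer built from a constant and at most $M$ indicator functions [6, 7]. The discrete isotropic TV is known to smear some edges [8, 9], but we know of no published lower bound on the number of regions that this produces under noise.

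We prove such a bound for every sufficiently gradient-sparse image, including the blank one, when the undersampling or the regularization is strong and the grid is large enough. The precise ranges are in Section 3. Up to subpolynomial factors, the number of regions is at least $\sqrt{MN}$ for Gaussian measurements with $\lambda$ below a threshold, and at least $(N\,\mathbb E\widehat{\mathrm{df}})^{1/2}$ for denoising. In the same denoising regime we determine the smallest expected DOF over all images, with the exact leading exponent.

The main new tool is a deterministic inequality between the gradient support, the number of regions and the signs of the residual. The probabilistic input is the $(\log L)^{3/4}$ law for the ratio of noise to perimeter. Its order is due to Leighton and Shor [10] and Ding and Wirth [11], and the existence of its leading constant to Cheng, Otto and Palmieri [12]. Zhang [13] has used the order estimate to bound the error of anisotropic TV.

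## 2. THE GEOMETRY OF THE SOLUTION AND OF THE NOISE

The proofs for Sections 2 and 3 are collected in Section 5.

### 2.1. Notations and definitions

Pixels form the torus $\mathbb Z_n^2$, and

$$(Dx)_p=\big(x(p+e_1)-x(p),\ x(p+e_2)-x(p)\big).$$

This vector depends only on the triangle $T_p=\{p,p+e_1,p+e_2\}$. The *support* is $\mathcal I(x)=\{p:(Dx)_p\ne0\}$, its size is $k(x)$, and the *cosupport* $\mathcal J$ is its complement.

A *region* of $x$ is a connected component of a set $\{x=c\}$ in the four-neighbour grid. We write $\mathrm{reg}(x)$ for the number of regions. Their indicators lie in $\ker D_{\mathcal J}$, so

$$\mathrm{nullity}(D_{\mathcal J})\ge\mathrm{reg}(x).\tag{5}$$

Throughout, $z$ is a vector of independent standard Gaussians indexed by pixels, and $\|\cdot\|$ is the Euclidean norm or the corresponding operator norm.

### 2.2. From the support to the nullity

A *$j$-segment* is a set $\{p,p+d,\dots,p+(j-1)d\}$ with $d\in\{e_1,e_2,e_1-e_2\}$. It is *one-signed* for an image $w$ if $w\ge0$ on all of it or $w\le0$ on all of it. Let $\mathrm{seg}_j(w)$ be the largest number of disjoint one-signed $j$-segments, and let $\mathrm{big}(w)=\#\{p:|w(p)|\ge1/4\}$.

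**Lemma 2.1** *For every image $x$, every subgradient $w\in\partial\mathrm{TV}(x)$ and every integer $3\le j\le n$,*

$$k(x)\le54\,j\,\big(\mathrm{reg}(x)+\mathrm{big}(w)+\mathrm{seg}_j(w)\big).\tag{6}$$

**Remark 1:** Away from junctions and from large values of $w$, a boundary between two regions must be straight, and $w$ must keep one sign along it. At a minimizer one can take $w=A^\top(y-Ax^\star)/\lambda$, for which long one-signed segments turn out to be rare.

### 2.3. The scale of the noise

Let $\xi$ be white noise on $\mathbb R^2$, and let $\iota_\gamma$ be the winding number of a closed curve $\gamma$. Let $I_R$ be the supremum of $\xi(\iota_\gamma)/\mathrm{Len}(\gamma)$ over closed polygonal curves, not necessarily simple, that lie in the disc $B_R$ and have all sides of length at least 1. By [12, Theorem 1], the limit

$$a=\lim_{R\to\infty}\frac{\mathbb EI_R}{(\log R)^{3/4}}\tag{7}$$

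exists and lies in $(0,\infty)$. We put $\tau(L)=a(\log L)^{3/4}$. The same constant governs the discrete isotropic TV.

**Lemma 2.2** *Let $\theta_\ell$ be the maximum of $\langle z,u\rangle/\mathrm{TV}(u)$ over nonzero $u:\mathbb Z^2\to\mathbb R$ supported in a given $\ell\times\ell$ square. Then $\theta_\ell$ is 1-Lipschitz in $z$, and $\mathbb E\theta_\ell=(1+o(1))\tau(\ell)$ as $\ell\to\infty$.*

On the torus, define

$$\Psi_t(z)=\max_{\|u\|\le1}\big\{\langle z,u\rangle-t\,\mathrm{TV}(u)\big\}.$$

This is the *noise barrier* of Bellec [14]. Let $\Psi_t^k(z)$ be the same maximum restricted to $k(u)\le k$. Both are 1-Lipschitz in $z$.

Given $\varepsilon\in(0,1)$ and $L>1$, we use the abbreviations

$$\begin{gathered}\eta=\varepsilon/100,\qquad\tau=\tau(L),\qquad t=\tau(L^{1-\eta}),\\ \omega=n/L,\qquad\delta=\omega L^{-10\eta},\qquad k_*=N/L^{1+25\eta}.\end{gathered}\tag{8}$$

**Lemma 2.3**

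*(i) For every $\alpha>0$, if $L$ is large enough in terms of $\alpha$ and $n\ge L^{1+\alpha}$, then $\mathbb E\Psi_{\tau(L)}(z)\ge n/L^{1+\alpha}$.*

*(ii) If $L$ is large enough in terms of $\varepsilon$ and $n\ge L^{1+\varepsilon}$, then $\mathbb E\Psi_t(z)\le\omega L^{3\eta}$ and $\mathbb E\Psi_t^{k_*}(z)\le\delta$.*

**Remark 2:** The barrier is about $\omega$. No image with at most $k_*$ nonzero gradients comes close to it, even when the penalty is lowered from $\tau$ to $t$.

## 3. MAIN RESULTS

In all statements $x_0$ and $\lambda>0$ are deterministic.

### 3.1. Gaussian measurements

**Theorem 3.1** *For every $\varepsilon\in(0,1)$ there is $L_0$ with the following property. Let $A$ have independent $\mathcal N(0,1/M)$ entries, independent of $b$, and put*

$$L=\max\Big\{\sqrt{N/M},\ \exp\big[(\lambda/a\sigma)^{4/3}\big]\Big\}.$$

*Suppose that $L\ge L_0$, $L^{1+\varepsilon}\le\min\{n,N/M\}$ and $k(x_0)\le N/L^{2+\varepsilon}$. Then, with probability at least $1-\varepsilon$, every minimizer of (2) satisfies*

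$$\mathrm{nullity}(D_{\mathcal J})\ge\mathrm{reg}(x^\star)>N/L^{1+\varepsilon}\ge M.$$

*On this event no minimizer satisfies (3).*

When the first term in $L$ dominates, the bound becomes a geometric mean.

**Corollary 3.1** *Fix $0<\beta'<\beta<1$. Let $A$ be as above with $M=\lfloor N^\beta\rfloor$, let $k(x_0)\le N^{\beta'}$, and let $\lambda\le a\sigma\big(\frac12\log\frac NM\big)^{3/4}$. With probability tending to one as $N\to\infty$, every minimizer has at least $(MN)^{1/2-o(1)}$ regions.*

**Remark 3:** The closed forms in [1] invert $\Gamma^\top A^\top A\Gamma$, where the columns of $\Gamma$ are a basis of $\ker D_{\mathcal J}$. On the event of Theorem 3.1 this matrix is singular, so they are undefined. The formula of [3], which adds the curvature of the penalty before inverting, does not require (3).

### 3.2. TV denoising

For $A=I_N$ assumption (3) is automatic, and the question is the accuracy of (4).

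**Theorem 3.2** *For every $\varepsilon\in(0,1)$ there is $L_0$ with the following property. Let $A=I_N$ and $L=\exp[(\lambda/a\sigma)^{4/3}]$, and suppose that $L\ge L_0$ and $n\ge L^{1+\varepsilon}$.*

*(i) Every image $x_0$ satisfies $\mathbb E\widehat{\mathrm{df}}\ge N/L^{2+\varepsilon}$.*

*(ii) If $k(x_0)\le N/L^{2+\varepsilon}$, then $\mathbb E\widehat{\mathrm{df}}\le N/L^{2-\varepsilon}$, whereas with probability at least $1-\varepsilon$,*

$$\mathrm{nullity}(D_{\mathcal J})\ge\mathrm{reg}(x^\star)\ge N/L^{1+\varepsilon}.$$

Hence (4) has a converse in expectation, with a constant that does not depend on $N$.

**Corollary 3.2** *Under the assumptions of Theorem 3.2,*

$$(1-\varepsilon)L^{1-2\varepsilon}\le\sup_{x_0}\frac{\mathbb E\,\mathrm{nullity}(D_{\mathcal J})}{\mathbb E\widehat{\mathrm{df}}}\le L^{2+\varepsilon}.$$

*The blank image already gives the lower bound.*

**Remark 4:** For large $\lambda/\sigma$ and large enough grids, the worst loss in (4) is therefore $\exp\Theta\big((\lambda/\sigma)^{4/3}\big)$. For anisotropic TV denoising the corresponding ratio equals 1 [4].

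## 4. DISCUSSIONS

The following picture is only a guide to the proofs. Noise first overcomes the penalty on squares of side about $L$. There are $N/L^2$ such squares, and each contributes few degrees of freedom but an edge of length at least about $L$. The isotropic penalty cannot keep a noisy edge sharp for more than about $\log L$ pixels, so about $N/L$ regions appear, or more.

The results have three limitations.

- We prove no matching upper bound on the nullity. The exponent of $L$ in Corollary 3.2 is located only between 1 and 2.
- We do not estimate $L_0$, and make no claim about a particular image size.
- Regions are counted for exact minimizers, however small the jumps between them.

## 5. PROOFS

We use Gaussian concentration, Dudley's entropy bound, and the bound $\mathbb P(\|G\|>\sqrt m+\sqrt{m'}+u)\le e^{-u^2/2}$ for a standard Gaussian $m\times m'$ matrix; see [18]. From Section 5.3 on, constants $c,C>0$ depend only on $\varepsilon$, and $L$ is large. "With high probability" means with probability tending to one as $L\to\infty$, uniformly in the other admissible parameters.

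### 5.1. Proof of Lemma 2.1

**Proof** Call $p$ a *junction* if $x$ takes three distinct values on $T_p$, and let $g$ be the number of junctions. For each junction, place a new vertex inside the grid square $p+[0,1]^2$ and join it to the three pixels of $T_p$. Contract a spanning tree of each region, and delete the remaining grid edges.

The result is a simple bipartite graph on the torus with $\mathrm{reg}(x)+g$ vertices and $3g$ edges. By Euler's formula, such a graph has at most twice as many edges as vertices. Hence $g\le2\,\mathrm{reg}(x)$.

Write $w=D^\top q$, where $|q(p)|\le1$ everywhere and $q(p)=(Dx)_p/|(Dx)_p|$ on $\mathcal I(x)$. Thus

$$w(p)=q_1(p-e_1)+q_2(p-e_2)-q_1(p)-q_2(p).\tag{9}$$

At a support pixel that is not a junction, $q$ is one of the six vectors $\pm(1,0)$, $\pm(0,1)$, $\pm(1,1)/\sqrt2$.

Call a pixel *regular* if no junction and no pixel with $|w|\ge1/4$ lies within sup-distance 1 of it. Take a regular support pixel and translate it to $(0,0)$.

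*Case 1: $q(0,0)=(0,1)$.* Then $x(0,0)=x(1,0)<x(0,1)$.

If $x(1,1)\le x(1,0)$, then $q_1(0,1)<0$, so $q_1(0,1)+q_2(0,1)\le-1$. By (9), $w(0,1)\ge-1+1+1=1$, contrary to regularity.

Hence $x(1,1)>x(1,0)$, and $q(1,0)$ is $(0,1)$ or $(1,1)/\sqrt2$. By (9),

$$w(1,0)\le1-q_1(1,0)-q_2(1,0).$$

Since $1-\sqrt2<-1/4$, we conclude that $q(1,0)=(0,1)$ and $w(1,0)\le0$.

*Case 2: $q(0,0)=(1,1)/\sqrt2$.* Then $x(0,0)<x(1,0)$.

If $x(1,-1)\ge x(1,0)$, then $q_1(0,-1)>q_2(0,-1)$, which among the six vectors forces $q_2(0,-1)\le0$. By (9), $w(0,0)\le1-\sqrt2$, contrary to regularity.

Hence $x(1,-1)<x(1,0)$, and $q(1,-1)$ is $(0,1)$ or $(1,1)/\sqrt2$. By (9),

$$w(1,0)\ge q_2(1,-1)-1/\sqrt2.$$

Since $1-1/\sqrt2>1/4$, we conclude that $q(1,-1)=(1,1)/\sqrt2$ and $w(1,0)\ge0$.

The other four vectors follow by exchanging the coordinates or replacing $(x,w)$ by $(-x,-w)$. So at every regular $p\in\mathcal I(x)$, the vector $q(p)$ determines a direction $d$ with $p+d\in\mathcal I(x)$ and $q(p+d)=q(p)$. It also determines a weak sign of $w(p+e)$, where $e=e_2$ if $d=e_2$, and $e=e_1$ otherwise.

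At most $9(g+\mathrm{big}(w))$ pixels are not regular. So at most $27j(g+\mathrm{big}(w))$ pixels start a $j$-segment containing one of them. For every other $p\in\mathcal I(x)$, induction along $d$ shows that the $j$-segment starting at $p+e$ in direction $d$ is one-signed.

In each direction, every one-signed segment meets a member of a maximal disjoint family of one-signed segments of that direction. There are therefore at most $2j\,\mathrm{seg}_j(w)$ starting points per direction. Adding the counts proves (6). ■

### 5.2. Proof of Lemma 2.2

**Proof** Bound $|u(p)|$ by the variation of $u$ along its row, and also by the variation along its column. Multiplying and summing over $p$ gives

$$\|u\|\le\mathrm{TV}(u)\tag{10}$$

for finitely supported $u$ on $\mathbb Z^2$. This proves the Lipschitz property.

Fix $r\ge1$ and a smooth radial probability density $\rho$ supported in $B_r$, with $\|\nabla\rho\|_1\le C/r$ for an absolute $C$. Gaussian processes are taken in their continuous versions.

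Call a nonnegative random variable *negligible* if its mean is $O_r(\sqrt{\log R})$. By Dudley's bound, $\sup_y|\xi(\phi_y)|$ is negligible whenever $y$ ranges over a subset of $\mathbb R^4$ of diameter $O(R)$ and $y\mapsto\phi_y\in L^2$ is bounded and Hölder, with constants depending only on $r$. In particular $\sup_{B_R}|\rho*\xi|$ is negligible.

*Step 1: smoothing a polygon.* Let $2\pi\alpha_{p,q}(y)$ be the signed angle subtended at $y$ by the segment $[p,q]$, and put $\phi_{p,q}=\alpha_{p,q}-\rho*\alpha_{p,q}$. The function $\alpha_{p,q}$ is bounded, and harmonic off the segment. So $\phi_{p,q}$ vanishes at distance more than $r$ from the segment.

For $|p-q|\le2$, moving the endpoints by $s\le1$ changes $\alpha_{p,q}$ by $O(\sqrt s)$ outside a set of area $O(\sqrt s)$. Hence $(p,q)\mapsto\phi_{p,q}$ is $1/4$-Hölder in $L^2$.

Divide a polygon admissible for $I_R$ into segments of length between 1 and 2. Then $\iota_\gamma=\sum\alpha_{p,q}$ over these segments, so for one negligible $X$ and all admissible $\gamma$,

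$$|\xi(\iota_\gamma)-\xi(\rho*\iota_\gamma)|\le X\,\mathrm{Len}(\gamma).\tag{11}$$

*Step 2: from polygons to functions.* Put

$$S_R=\sup\{\xi(\rho*f):f\in C_c^\infty(B_R),\ \|\nabla f\|_1\le1\}.$$

Approximating $\iota_\gamma$ by smooth functions in (11) gives $I_R\le S_{R+1}+X$.

For the converse, the coarea formula and Sard's theorem reduce the problem to bounding $\xi(\rho*\iota_\gamma)/\mathrm{Len}(\gamma)$ for smooth Jordan curves $\gamma$ in $B_R$. Going once around $\gamma$, mark each first point at distance 1 from the previous mark. Discard the marks after the last one that lies at distance at least 1 from the starting point. The remaining marks form a polygon $\gamma'$, no longer than $\gamma$, which is admissible or has zero winding number.

The difference $\iota_\gamma-\iota_{\gamma'}$ is a sum of winding numbers of loops, each made of an arc and its chord. Each loop lies in a disc of radius 3, and their total length is at most $2\,\mathrm{Len}(\gamma)$. The Poincaré inequality gives $\|\iota_\gamma-\iota_{\gamma'}\|_1\le C\,\mathrm{Len}(\gamma)$. Therefore

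$$S_R\le I_R+X+C\sup_{B_R}|\rho*\xi|,$$

and (7) yields $\mathbb ES_R=(1+o(1))\tau(R)$.

*Step 3: the upper bound.* Let $Q=[0,1)^2$ and realize $z(p)=\xi(1_{p+Q})$. Centre the square near the origin and take $R=2\ell$. Given $u$, let $\bar u$ be its extension as a constant on each cell, and let $f=\rho*\bar u$. Then

$$\partial_if=\sum_p(D_iu)_p\,(\rho*\mu_i)(\cdot-p),$$

where $\mu_i$ is the length measure on a side of $Q$. Since $\|\rho*\mu_i-\rho\|_1\le C/r$, we have $\|\nabla f\|_1\le(1+C/r)\mathrm{TV}(u)$.

Next, $\bar u-\rho*f=\sum_pu(p)\psi(\cdot-p)$ with $\psi=1_Q-\rho*\rho*1_Q$. The integer translates of $\psi$ sum to zero. Translating its restriction to each cell back to $Q$ along a lattice path therefore gives

$$\psi=\sum_{i=1,2}\big(\psi_i(\cdot+e_i)-\psi_i\big),$$

with $\psi_i$ bounded and compactly supported. Summation by parts gives

$$\langle z,u\rangle-\xi(\rho*f)=\sum_{p,i}(D_iu)_p\,\xi(\psi_i(\cdot-p)).$$

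Thus, for large $\ell$, $\theta_\ell\le(1+C/r)S_{2\ell}$ up to a negligible term.

*Step 4: the lower bound.* Take $R=\ell/4$ and $f\in C_c^\infty(B_R)$. Let $u(p)$ be the mean of $\rho*f$ on $p+Q$. For large $\ell$, $u$ is supported in the square.

The difference $(D_iu)_p$ is the cell mean of $\rho_i*\partial_if$, where $\rho_i=\int_0^1\rho(\cdot+se_i)\,ds$. Since $\|\rho_i-\rho\|_1\le C/r$, we have $\mathrm{TV}(u)\le(1+C/r)\|\nabla f\|_1$.

Integrating the gradient along segments inside each cell gives $\rho*f-\bar u=\sum_i\int\chi_{i,y}\,\partial_if(y)\,dy$, where

$$\chi_{i,y}(\zeta)=\int_{Q(\zeta)}\int_0^1\rho\big(\zeta'+s(\zeta-\zeta')-y\big)(\zeta-\zeta')_i\,ds\,d\zeta'$$

and $Q(\zeta)$ is the cell containing $\zeta$. The maps $y\mapsto\chi_{i,y}$ are bounded and Lipschitz in $L^2$. Thus $S_{\ell/4}\le(1+C/r)\theta_\ell$ up to a negligible term.

Take expectations in Steps 3 and 4, let $\ell\to\infty$, and then let $r\to\infty$. ■

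### 5.3. Proof of Lemma 2.3

For an $\ell\times\ell$ square $S$, write $\theta_S$ for the corresponding copy of $\theta_\ell$.

**Proof of (i)** Let $\ell=\lfloor L^{1+\alpha}\rfloor$ and choose $d=\lfloor n/\ell\rfloor^2$ disjoint squares. In each square with $\theta_S>\tau$, take a maximizer $u_S$ of unit norm. By (10), and because wrapping onto the torus cannot increase TV,

$$\langle z,u_S\rangle-\tau\mathrm{TV}(u_S)\ge\theta_S-\tau.$$

Testing with $d^{-1/2}\sum_Su_S$ gives $\mathbb E\Psi_\tau\ge\sqrt d\,(\mathbb E\theta_\ell-\tau)$. Here $\sqrt d\ge n/(2\ell)$, and $\mathbb E\theta_\ell-\tau\ge2$ for large $L$ by Lemma 2.2. ■

**Proof of (ii)** Let $\ell=\lfloor L^{1-2\eta}\rfloor$ and $\max\{1,N/L^3\}\le m\le N$. Let $\mathcal U_m$ be the set of $u$ with $\|u\|\le1$ and $\min\{k(u)/\ell,\ N/\ell^2\}\le m$. We claim that

$$\mathbb E\sup_{u\in\mathcal U_m}\{\langle z,u\rangle-t\,\mathrm{TV}(u)\}\le C\sqrt m\,\log L.\tag{12}$$

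The two assertions follow by taking $m=N/\ell^2\asymp\omega^2L^{4\eta}$ and $m=k_*/\ell\asymp\omega^2L^{-23\eta}$. Both values are admissible because $\omega\ge L^{100\eta}$. The proof of (12) uses a shifted grid, a device familiar from [19].

*Step 1: choosing the grid.* Take rows and columns with gaps between $\ell/2$ and $\ell$. Their union has density at most $4/\ell$. Given $u\in\mathcal U_m$, put $U(p)=\sum_{p'\in T_p}|u(p')|$. By Markov's inequality, some translate $G$ of this union satisfies

$$|G\cap\mathcal I(u)|\le12k(u)/\ell,\qquad\sum_{p\in G}U(p)^2\le C/\ell.\tag{13}$$

The grid partitions the torus into at most $4N/\ell^2$ blocks $B=(i,i']\times(j,j']$. The *frame* $F_B\subset G$ is the boundary of $[i,i']\times[j,j']$. It has between $2\ell$ and $4\ell$ pixels, and each pixel lies in at most four frames.

Call $B$ *clean* if $F_B\cap\mathcal I(u)=\emptyset$, and *dirty* otherwise. At most $48m$ blocks are dirty. For a clean block, $u$ is constant on the frame; call its value $c_B$. For a dirty block, put $c_B=0$. Write

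$$u=\bar u+\sum_Bu_B,\qquad\bar u=\sum_Bc_B1_B,\qquad u_B=(u-c_B)1_B.$$

*Step 2: the coarse part.* By (13), $\|\bar u\|^2\le\ell\sum_B\sum_{F_B}u^2\le C$.

The image $\bar u$ vanishes on dirty blocks and takes equal values on adjacent clean blocks. Unless all blocks are clean, every connected component of clean blocks touches a dirty block. So $\bar u$ lies in a subspace $V$ of dimension at most $Cm$, determined by the translate and the set of dirty blocks.

There are at most $N(eN/m)^{48m}$ such subspaces. Writing $\Pi_V$ for orthogonal projection, Gaussian concentration gives

$$\mathbb E\max_V\|\Pi_Vz\|\le C\sqrt{m\log(eN/m)}\le C\sqrt m\,\log L.\tag{14}$$

*Step 3: the local parts.* Strictly inside the frame $Du_B=Du$, and outside it $Du_B=0$. On the frame, $Du_B$ vanishes if $B$ is clean and has length at most $2U$ if $B$ is dirty. By Cauchy–Schwarz and (13),

$$\sum_B\mathrm{TV}(u_B)\le\mathrm{TV}(u)+C\sqrt m.$$

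Define $Y^2=\sum_S1\{\theta_S>t\}\|z1_S\|^2$, where the sum is over all $N$ squares of side $\ell$. Lemma 2.2 and concentration give $\mathbb P(\theta_S>t)\le\exp(-c\log^{3/2}L)$. Hence

$$\mathbb EY^2\le CN\ell^2\exp(-c\log^{3/2}L)\le m.$$

Each block lies in the square $S$ with the same lower left pixel. Use $\langle z,u_B\rangle\le t\,\mathrm{TV}(u_B)$ when $\theta_S\le t$, and Cauchy–Schwarz otherwise. Since $\sum_B\|u_B\|^2=\|u-\bar u\|^2\le C$, we obtain

$$\langle z,u\rangle\le t\,\mathrm{TV}(u)+Ct\sqrt m+CY+C\max_V\|\Pi_Vz\|.$$

Together with (14), this proves (12). ■

### 5.4. Proof of Theorem 3.1

We first record what the two theorems have in common. We keep the notation (8) and assume $n\ge L^{1+\varepsilon}$ and $k(x_0)\le N/L^{2+\varepsilon}$. Since $\delta\ge L^{90\eta}$, Lemma 2.3 and concentration show that with high probability

$$\Psi_\tau(z)\ge\tfrac12\omega L^{-\eta},\qquad\Psi_t(z)\le2\omega L^{3\eta},\qquad\Psi_t^{k_*}(z)\le2\delta.\tag{15}$$

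Put $t'=\tau(L^{1-\eta/2})$ and $\Delta(h)=\mathrm{TV}(x_0+h)-\mathrm{TV}(x_0)$. Let $v$ be the minimizer of $\frac12\|z-v\|^2+\tau\mathrm{TV}(v)$.

**Lemma 5.1**

*(a) For all $h$, $\ \mathrm{TV}(h)-\delta\|h\|/\tau\le\Delta(h)\le\mathrm{TV}(h)$.*

*(b) Suppose that*

$$\langle z,h\rangle\ge t'\,\mathrm{TV}(h)-\delta\|h\|.\tag{16}$$

*Then $\max\{\tau\mathrm{TV}(h),\langle z,h\rangle\}\le C_1(\Psi_t(z)+\delta)\|h\|$, where $C_1$ depends only on $\varepsilon$. If $k(h)\le k_*$, then $\Psi_t$ may be replaced by $\Psi_t^{k_*}$.*

*(c) We have $\langle z,v\rangle=\|v\|^2+\tau\mathrm{TV}(v)$ and $\|v\|\ge\Psi_\tau(z)$.*

**Proof** The triangle inequality gives the upper bound in (a). With $\|D\|\le\sqrt8$, it also gives

$$\Delta(h)\ge\mathrm{TV}(h)-2\sum_{p\in\mathcal I(x_0)}|(Dh)_p|\ge\mathrm{TV}(h)-6\sqrt{k(x_0)}\,\|h\|,$$

and $6\tau\sqrt{k(x_0)}\le6\tau\omega L^{-50\eta}\le\delta$.

For (b), combine (16) with $\langle z,h\rangle\le t\,\mathrm{TV}(h)+\Psi_t(z)\|h\|$, or its restricted version, and use $t'-t\ge c\tau$.

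For (c), optimality gives $\langle z-v,u\rangle\le\tau\mathrm{TV}(u)$ for all $u$, with equality at $u=v$. ■

**Proof of Theorem 3.1** The hypotheses give $M\ge\omega^2\ge L^{2\varepsilon}$. So replacing $\sigma$ by $\|b\|/\sqrt M$ changes $L$ into $L^{1+o(1)}$ with high probability. The hypotheses then hold for the new $L$ with $\varepsilon/2$, and the corresponding conclusion implies the stated one.

By conditioning and scaling, we may therefore assume that $\sigma=1$ and that $b$ is a fixed vector with $\|b\|^2=M$. Then $z=A^\top b$ is standard Gaussian, and $\lambda\le\tau$.

For a minimizer, write

$$h=x^\star-x_0,\qquad r=b-Ah,\qquad w=A^\top r/\lambda\in\partial\mathrm{TV}(x^\star).$$

None of the events below depends on the choice of minimizer.

*Step 1: a quotient property.* This is a TV analogue of the $\ell_1$ property in [15]. Put $L_1=\sqrt{N/M}\in[\sqrt L,L]$ and $t_0=\tau(L_1^{1-\eta/2})$. Lemma 2.3(i), applied at scale $L_1^{1-\eta/2}$ with $\alpha=\eta/4$, gives $\mathbb E\Psi_{t_0}\ge\sqrt M L_1^{\eta/4}$. So for each unit vector $e\in\mathbb R^M$,

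$$\mathbb P\Big(\Psi_{t_0}(\sqrt MA^\top e)<\tfrac12\sqrt ML_1^{\eta/4}\Big)\le\exp\big(-ML_1^{\eta/2}/8\big).$$

Apply this on a $1/L_1$-net of the sphere with at most $(3L_1)^M$ points. Since $\|A\|\le3L_1$ with high probability, it follows that with high probability $\Psi_{t_0}(\sqrt MA^\top e)>0$ for every unit vector $e$.

On this event, the closed convex set $K=\{Au:\mathrm{TV}(u)\le1\}$ has support function at least $t_0/\sqrt M$ on the unit sphere. Hence $K$ contains the centred ball of that radius.

Two consequences follow. First, $\langle r,Au\rangle=\lambda\langle w,u\rangle\le\lambda$ whenever $\mathrm{TV}(u)\le1$. Second, some $h'$ satisfies $Ah'=Ah$ and $\mathrm{TV}(h')\le\sqrt M\|Ah\|/t_0$, and minimality gives $\Delta(h)\le\Delta(h')\le\mathrm{TV}(h')$. Thus

$$\lambda\ge\frac{t_0\|r\|}{\sqrt M},\qquad\|Ah\|\ge\frac{t_0\Delta(h)}{\sqrt M}.\tag{17}$$

*Step 2: the error satisfies (16).* The subgradient inequality gives

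$$\langle z,h\rangle=\|Ah\|^2+\lambda\langle w,h\rangle\ge\|Ah\|^2+\lambda\Delta(h).$$

If $\Delta(h)<0$, the right side is at least $\tau\Delta(h)$. If $\Delta(h)\ge0$, it is at least $\lambda\Delta(h)$, and by (17) it is also at least

$$t_0\Delta(h)\,\frac{\|Ah\|+\|r\|}{\sqrt M}\ge t_0\Delta(h).$$

The definition of $L$ gives $\max\{\lambda,t_0\}\ge t'$. In both cases Lemma 5.1(a) yields (16).

*Step 3: the support is large.* Up to an additive constant, the objective at $x_0+u$ is

$$F(u)=\tfrac12\|Au\|^2-\langle z,u\rangle+\lambda\Delta(u).$$

Let $\Pi$ be the projection onto $b^\perp$. The matrix $\Pi A$ is independent of $z$, and hence of $v$, so $\|\Pi Av\|^2\le2\|v\|^2$ with high probability. By Lemma 5.1(c), $v$ satisfies (16). Lemma 5.1(b), (15) and $\omega^2\le M$ now give

$$\|Av\|^2=\langle z,v\rangle^2/M+\|\Pi Av\|^2\le CL^{6\eta}\|v\|^2.$$

Since $\lambda\le\tau$, we get $F(sv)\le(Cs^2L^{6\eta}-s)\|v\|^2$ for $s\ge0$. Optimizing over $s$ and using $\|v\|\ge\frac12\omega L^{-\eta}$ gives

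$$F(h)\le-c\,\omega^2L^{-8\eta}.\tag{18}$$

Suppose that $k(h)\le k_*$. By Lemma 5.1(b) and (15), $\langle z,h\rangle\le3C_1\delta\|h\|$, and $h$ belongs to the deterministic cone

$$\mathcal C=\{u:k(u)\le k_*,\ \tau\mathrm{TV}(u)\le3C_1\delta\|u\|\}.$$

By Lemma 2.3(ii), the unit vectors of $\mathcal C$ have Gaussian width $W\le\delta+3C_1\delta=o(\sqrt M)$.

Gordon's theorem [16] states that, on a set of unit vectors of width $W$, the infimum of $\sqrt M\|Au\|$ is at least $\sqrt{M-1}-W-s$ with probability at least $1-e^{-s^2/2}$. So with high probability $\|Au\|\ge\|u\|/2$ on $\mathcal C$. Using Lemma 5.1(a) once more,

$$F(h)\ge\tfrac18\|h\|^2-C\delta\|h\|\ge-C\omega^2L^{-20\eta}.$$

This contradicts (18). Therefore $k(x^\star)\ge k(h)-k(x_0)\ge k_*/2$. In particular $x^\star$ is not constant, so $w\ne0$ and $r\ne0$.

*Step 4: there are many regions.* Suppose that $|w|\ge1/4$ on a set $S$ of $M$ pixels. By (17), the corresponding column submatrix satisfies

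$$\|A_S\|\ge t_0/4\ge c(\log L)^{3/4}.$$

There are at most $(eL^2)^M$ such sets. A union bound gives $\max_S\|A_S\|\le C\sqrt{\log L}$ with high probability, so $\mathrm{big}(w)<M$.

Let $j=\lceil20\log L\rceil$, and suppose that there are $M$ disjoint one-signed $j$-segments. After multiplication by the signs of their segments, the corresponding $Mj$ columns of $A$ all have nonnegative inner product with $r\ne0$.

By Wendel's theorem [17], $Mj$ independent isotropic centred Gaussian vectors in $\mathbb R^M$ lie in a common half-space through the origin with probability

$$2^{1-Mj}\sum_{i<M}\binom{Mj-1}{i}\le2\,(ej2^{-j})^M.$$

The segments and their signs can be chosen in at most $\binom{6N}{M}\le(6eL^2)^M$ ways, and $2^{-j}\le L^{-13}$. So $\mathrm{seg}_j(w)<M$ with high probability.

Lemma 2.1 and the hypothesis $M\le N/L^{1+100\eta}$ now give

$$\mathrm{reg}(x^\star)\ge\frac{k_*}{108j}-2M>\frac N{L^{1+\varepsilon}}.$$

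By (5), $\ker D_{\mathcal J}$ has dimension greater than $M$, so it meets $\ker A$ nontrivially. ■

### 5.5. Proof of Theorem 3.2

**Proof** Scale so that $\sigma=1$. Then $\lambda=\tau$, and we take $z=b$. Put $h=x^\star-x_0$ and $w=(z-h)/\tau\in\partial\mathrm{TV}(x^\star)$. The denoiser is Lipschitz, so Stein's identity gives $\mathbb E\widehat{\mathrm{df}}=\mathbb E\langle z,h\rangle$.

*(i)* Lemma 5.1(c), which does not involve $x_0$, gives

$$\langle z-h,v\rangle\le\tau\mathrm{TV}(v)=\langle z-v,v\rangle.$$

Equivalently,

$$\langle h,v\rangle\ge\|v\|^2.\tag{19}$$

Since $v$ is an odd function of $z$, we have $\mathbb Ev=0$. Thus $\mathbb E\langle h-\mathbb Eh,v\rangle\ge\mathbb E\|v\|^2$, and Cauchy–Schwarz gives $\mathbb E\|h-\mathbb Eh\|^2\ge\mathbb E\|v\|^2$.

For an independent copy $(\tilde z,\tilde h)$, monotonicity of $\partial\mathrm{TV}$ gives $\langle z-\tilde z,h-\tilde h\rangle\ge\|h-\tilde h\|^2$. Taking expectations and applying Lemma 2.3(i),

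$$\mathbb E\widehat{\mathrm{df}}\ge\mathbb E\|h-\mathbb Eh\|^2\ge(\mathbb E\Psi_\tau)^2\ge N/L^{2+2\eta}.$$

*(ii)* The subgradient inequality gives $\langle z,h\rangle\ge\|h\|^2+\tau\Delta(h)$. By Lemma 5.1(a), $h$ satisfies (16), and $\|h\|^2\le\langle z,h\rangle+\delta\|h\|$. Lemma 5.1(b) then yields

$$\max\{\|h\|^2,\langle z,h\rangle\}\le C(\Psi_t(z)+\delta)^2.\tag{20}$$

Since $\mathrm{Var}\,\Psi_t\le1$, Lemma 2.3(ii) shows that $\mathbb E\|h\|^2$ and $\mathbb E\widehat{\mathrm{df}}$ are at most $C\omega^2L^{6\eta}\le N/L^{2-\varepsilon}$.

If $k(h)\le k_*$, then (20) holds with $\Psi_t^{k_*}$. On the event (15) this gives $\|h\|\le C\delta$, whereas (19) gives $\|h\|\ge\|v\|\ge\frac12\omega L^{-\eta}$. These bounds are incompatible, so $k(x^\star)\ge k_*/2$ with high probability.

It remains to bound the last two terms of (6). If $|w(p)|\ge1/4$, then $|z(p)|\ge\tau/8$ or $|h(p)|\ge1$. Hence

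$$\mathbb E\,\mathrm{big}(w)\le2Ne^{-\tau^2/128}+\mathbb E\|h\|^2.$$

On a one-signed segment where $|h|\le1$, either $z\le1$ throughout or $z\ge-1$ throughout. As $\mathbb P(z(p)\le1)<0.85$,

$$\mathbb E\,\mathrm{seg}_j(w)\le6N(0.85)^j+\mathbb E\|h\|^2.$$

For $j=\lceil20\log L\rceil$, both expectations are at most $C\omega^2L^{6\eta}$. By Markov's inequality and Lemma 2.1, with high probability

$$\mathrm{reg}(x^\star)\ge\frac{k_*}{108j}-\omega^2L^{7\eta}\ge\frac N{L^{1+\varepsilon}}.$$

Inequality (5) completes the proof. ■

### 5.6. Proofs of Corollaries 3.1 and 3.2

**Proof** In Corollary 3.1 we have $L=\sqrt{N/M}$ and $N/L=\sqrt{MN}$. For every sufficiently small fixed $\varepsilon$, the hypotheses of Theorem 3.1 hold once $N$ is large. Letting $\varepsilon$ decrease slowly gives the claim.

In Corollary 3.2, the upper bound follows from $\mathrm{nullity}(D_{\mathcal J})\le N$ and Theorem 3.2(i). The lower bound follows from Theorem 3.2(ii) with $x_0=0$. ■

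## 6. CONCLUSIONS

In the asymptotic regimes of Section 3, noise forces the discrete isotropic TV solution of a gradient-sparse image to have far more regions than it has measurements or degrees of freedom. For Gaussian undersampling, this rules out the injectivity assumption of [1] with high probability. For denoising, the smallest expected DOF is $N/L^{2+o(1)}$, and the nullity bound loses a factor of at least $L^{1-o(1)}$ on the blank image.

The exact order of the nullity remains open, as does the extension to structured designs such as partial Fourier sampling. Lemma 2.1 holds for every design and is a natural starting point for the latter.
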